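# TANGENT MULTIPLIERS FOR DUAL EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

### Introduction

The duality theorem for convex programs says that, under a consistency hypothesis, every lower bound for a program can be certified by a linear multiplier. A bound may also be certified by a succession of inequalities between non-linear functions. We show, in finite dimensions and under the same hypothesis, that every such certificate made of locally Lipschitz functions yields linear ones when its functions are replaced by limits of their own tangents. We first recall what is known.

Let $E$ and $F$ be finite-dimensional Euclidean spaces, paired with their duals by $[\cdot,\cdot]$, and let $A:E\to F$ be linear. Let $f$ be a closed proper convex function on $E$ and $g$ a closed proper concave function on $F$, with conjugates
$$f^*(x^*)=\sup_x\{[x,x^*]-f(x)\},\qquad g^*(y^*)=\inf_y\{[y,y^*]-g(y)\}.$$
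Rockafellar's thesis [10] concerns the programs

(I) minimize $f(x)-g(Ax)$,

(II) maximize $g^*(y^*)-f^*(A^*y^*)$.

Its main theorem [10, 4-E and 5-J] states that the infimum in (I) equals the maximum in (II) whenever (I) is *stably consistent*. This condition is recalled in §2. It holds in particular when (I) is *strongly consistent*, that is, when $A$ carries some point of $\operatorname{ri}(\operatorname{dom}f)$ into $\operatorname{ri}(\operatorname{dom}g)$. Equivalently, the theorem says that for each real lower bound $\mu$ of (I) there is an affine function $\ell$ with
$$f-\mu\ge \ell\circ A\quad\text{and}\quad \ell\ge g.\tag{1.1}$$

The hypothesis is now well understood. A necessary and sufficient condition was given in [11], zero duality gaps are characterized in [1], and Scott [13] dispenses with qualifications by modifying the dual through facial reduction [3].

The conclusion has also been strengthened. Suppose that $A$ is the identity, that $f$ and $g$ have their domains in a compact convex set $C$, and that $f\ge h\ge g$ on $C$, where $h$ is Lipschitz near $C$. Lewis and Ralph [9] proved that some affine function between $f$ and $g$ is *parallel* to a tangent of $h$. They showed this to be equivalent to the finite-dimensional mean value inequality of Clarke and Ledyaev [5]. Borwein and Fitzpatrick [2] gave a direct proof and variants; see also [7]. Lewis and Lucchetti [8] removed compactness under various additional conditions, obtaining separators almost parallel to $h$. These separation theorems treat one intermediate function. They cannot be iterated along a chain
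$$f\ge h_1\ge h_2\ge\dots\ge h_k\ge g,\tag{1.2}$$
because the neighbors of $h_i$ need not be convex or concave. Applied to each $h_i$ separately, they give unrelated multipliers.

We prove in §3 that if (1.2) holds on a compact convex set $C$, with the $h_i$ Lipschitz near $C$, then there are tangents $T_i$ of $h_i$ such that
$$f\ge T_1\ge T_2\ge\dots\ge T_k\ge g\quad\text{on }C.$$
For $k=1$ this already sharpens [9], since the tangent itself separates. The general result, Theorem 3-B, treats any finite system of inequalities on compact convex sets in which each function to be replaced occurs once with each sign.

Our main result, Theorem 4-B, removes compactness. It assumes stable consistency, allows $A$ to be factored along the chain, and reduces to Rockafellar's theorem for $k=0$. It gives exact solutions of (1.1) whose multipliers are approached by tangents of all the $h_i$ simultaneously. The sense of the approach depends on the data:

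- In general it is pointwise, with infinite limits allowed.
- If the domains generate polyhedral cones at the point of consistency, as they do under strong consistency, the errors tend to zero in norm.
- If $h_k$ is globally Lipschitz, or if $0$ is interior to $A(\operatorname{dom}f)-\operatorname{dom}g$, one fixed multiplier serves.

In §5 we derive a sharp form with no convex or concave function in it. We also show by examples that limits cannot be avoided and that a fixed multiplier need not exist.

## SECTION TWO

### Tangents and Stability

All spaces below are finite-dimensional and Euclidean. The *slope* of the affine function $\beta+[\cdot,x^*]$ is $x^*$. Unless pointwise limits are specified, convergence of affine functions means convergence of both $\beta$ and $x^*$.

For $h$ locally Lipschitz on an open set, $\partial h(z)$ denotes Clarke's generalized gradient. We use the following facts [4, Chapter 2]. The set $\partial h(z)$ is non-empty, compact and convex, and is bounded by any Lipschitz constant of $h$ near $z$. It contains $\nabla h(z)$ when that exists, and it is $\{\nabla h(z)\}$ when $h$ is of class $C^1$. The mapping $\partial h$ is upper semi-continuous.

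**DEFINITION 2-A**

A *tangent of $h$ at $z$* is an affine function
$$T(x)=h(z)+[x-z,z^*],\qquad z^*\in\partial h(z).$$

**LEMMA 2-B**

Let $h$ be locally Lipschitz on an open set containing a compact set $D$. There are functions $h^\nu$, of class $C^1$ near $D$ and converging to $h$ uniformly on $D$, with the following property. If $T^\nu$ is a tangent of $h^\nu$ at a point of $D$, then a subsequence of the $T^\nu$ converges to a tangent of $h$ at a point of $D$.

*Proof:* For large $\nu$, let $h^\nu$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $1/\nu$. Let $T^\nu$ be the tangent at $z^\nu\in D$. We may assume $z^\nu\to z$, so that $h^\nu(z^\nu)\to h(z)$.

The vector $\nabla h^\nu(z^\nu)$ is an average of gradients of $h$ at points within $1/\nu$ of $z^\nu$. Given $\varepsilon>0$, for large $\nu$ these gradients lie in the closed $\varepsilon$-neighborhood of $\partial h(z)$. That neighborhood is convex, so it contains their average. Hence the slopes are bounded and their cluster points lie in $\partial h(z)$.

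We express stability in terms of affine functions; compare [14, Chapter 5].

**DEFINITION 2-C**

A proper convex function $f$ has the *extension property* at $a\in\operatorname{dom}f$ if, for every linear manifold $N$ containing $a$, every affine function on $N$ that is $\le f$ there extends to an affine function $\le f$ on $E$. A closed proper convex function is *stable* if it has this property at every point of its domain. For concave functions the inequalities are reversed.

Program (I) is *stably consistent at $a$* if $f=f_0+f_1$ and $g=g_0+g_1$, where the $f_i$ are closed proper convex, the $g_i$ are closed proper concave, $f_0$ and $g_0$ are stable, and
$$a\in\operatorname{dom}f_0\cap\operatorname{ri}(\operatorname{dom}f_1),\qquad Aa\in\operatorname{dom}g_0\cap\operatorname{ri}(\operatorname{dom}g_1).$$

This agrees with [10, 5-D and 5-H], where stability is the requirement that
$$\sup_{x\in a+M}\{[x,x^*]-f(x)\}=\min_{z^*\in M^\perp}\{f^*(x^*+z^*)-[a,z^*]\}$$
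for all $a\in\operatorname{dom}f$, all subspaces $M$ and all $x^*$. Indeed, the left side is $\le\gamma$ exactly when $[x,x^*]-\gamma\le f(x)$ on $a+M$. The expression minimized on the right is $\le\gamma$ exactly when the extension $[x,x^*]-\gamma+[x-a,z^*]$ is $\le f(x)$ on $E$. Proper polyhedral functions are stable [10, 5-G].

**LEMMA 2-D**

If (I) is stably consistent at $a$, then $f$ has the extension property at $a$, and $g$ has it at $Aa$.

*Proof:* It suffices to treat $f$, with $a=0$. Let $N$ be a subspace and $\ell$ an affine function on $E$ with $\ell\le f$ on $N$. Let $L$ be the span of $\operatorname{dom}f_1$. Define the concave function $w$ to be $\ell-f_0$ on $N\cap L$ and $-\infty$ elsewhere. Then $w\le f_1$.

The domain of $w$ lies in $L$ and contains $0$. Its relative interior has points arbitrarily near $0$, and therefore meets $\operatorname{ri}(\operatorname{dom}f_1)$. By Fenchel's theorem [12, Theorem 31.1], this condition gives an affine $\ell_1$ with $w\le\ell_1\le f_1$. Since $f_0$ is stable, some affine $\ell_0\le f_0$ agrees with $\ell-\ell_1$ on $N\cap L$.

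The function $\ell-\ell_0-\ell_1$ is linear and vanishes on $N\cap L$. It is therefore a sum $m_N+m_L$ of linear functions vanishing on $N$ and on $L$ respectively. Now $\ell-m_N=\ell_0+\ell_1+m_L$ agrees with $\ell$ on $N$. It is $\le f$ because $\operatorname{dom}f\subseteq L$.

## SECTION THREE

### Systems of Inequalities on Compact Sets

**DEFINITION 3-A**

A *system* consists of a finite directed graph, loops and parallel arcs being allowed, and the following data.

(a) For each node $v$, a compact convex set $C_v$ and a convex function $\varphi_v:C_v\to(-\infty,\infty]$ which is finite somewhere.

(b) For each arc $e$, leaving $v$ and entering $v'$, affine maps $P_e$ on $C_v$ and $Q_e$ on $C_{v'}$ into a common space, and a function $h_e$ which is locally Lipschitz on an open set containing
$$D_e=\operatorname{conv}\big(P_e(C_v)\cup Q_e(C_{v'})\big).$$

**THEOREM 3-B** (Tangent Theorem)

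Suppose that a system satisfies, for every node $v$ and every $x\in C_v$,
$$\varphi_v(x)+\sum_{e\text{ leaves }v}h_e(P_ex)-\sum_{e\text{ enters }v}h_e(Q_ex)\ge0.\tag{3.1}$$
Then one can choose for each arc a tangent $T_e$ of $h_e$, at a point of $D_e$, so that all the inequalities (3.1) remain true with $T_e$ in place of $h_e$.

The idea of using a fixed point theorem to construct a path, and then integrating along it, comes from [5] and [2]. Here there is one path for each arc, and each path is the barycenter of a varying mass. The variation of the masses gives control of the heights of the tangents, and of each inequality separately.

*Proof:* Assume first that every $h_e$ is of class $C^1$. Let $D=\prod_eD_e$, a compact convex set. For $z=(z_e)\in D$, let $T_e^z$ be the tangent of $h_e$ at $z_e$.

Suppose that no $z$ has the required property. Then for each $z$ there are a node $v$ and a point $x\in\operatorname{dom}\varphi_v$ at which (3.1) fails for the $T_e^z$. The same pair $(v,x)$ serves in a neighborhood of $z$. By compactness there are finitely many pairs $(v_m,x_m)$, with $x_m\in\operatorname{dom}\varphi_{v_m}$, such that at every $z\in D$ at least one of the continuous functions
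$$\psi_m(z)=\varphi_{v_m}(x_m)+\sum_{e\text{ leaves }v_m}T_e^z(P_ex_m)-\sum_{e\text{ enters }v_m}T_e^z(Q_ex_m)$$
is negative. By adding pairs, we arrange that every node occurs among the $v_m$.

Put $w_m=\delta+\max\{0,-\psi_m\}$. The function $\sum_m\max\{0,-\psi_m\}^2$ has a positive minimum on $D$. Hence, for sufficiently small $\delta>0$,
$$\sum_mw_m\psi_m=\delta\sum_m\psi_m-\sum_m\max\{0,-\psi_m\}^2<0\quad\text{on }D.\tag{3.2}$$

Given a continuous path $z:[0,1]\to D$, write
$$W_m(\tau)=\int_0^\tau w_m(z(\sigma))\,d\sigma,\qquad \overline W_m(\tau)=\int_\tau^1 w_m(z(\sigma))\,d\sigma.$$
For an arc $e$ from $v$ to $v'$, set
$$\rho_e=\sum_{v_m=v}W_m+\sum_{v_m=v'}\overline W_m,\qquad u_e=\sum_{v_m=v}W_m\,P_ex_m+\sum_{v_m=v'}\overline W_m\,Q_ex_m.\tag{3.3}$$
Then $\rho_e(\tau)\ge\delta\tau+\delta(1-\tau)=\delta$, and $u_e(\tau)/\rho_e(\tau)$ is a convex combination of points of $D_e$. Thus $\Gamma z=(u_e/\rho_e)_e$ is a $C^1$ path in $D$.

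The continuous paths in $D$ form a closed convex subset of a Banach space under the uniform norm. The map $\Gamma$ is continuous on this set, because the $w_m$ are uniformly continuous and $\rho_e\ge\delta$. The paths $\Gamma z$ have a common Lipschitz constant, because the $w_m$ are bounded. The image of $\Gamma$ is therefore relatively compact, and Schauder's theorem gives a path with $\Gamma z=z$.

Along this path $\rho_ez_e=u_e$. For an arc $e$ from $v$ to $v'$ we obtain, with the $w_m$ evaluated at $z(\tau)$,
$$\begin{aligned}\frac{d}{d\tau}\big(\rho_eh_e(z_e)\big)&=\rho_e'h_e(z_e)+[u_e'-\rho_e'z_e,\nabla h_e(z_e)]\\&=\sum_{v_m=v}w_mT_e^{z(\tau)}(P_ex_m)-\sum_{v_m=v'}w_mT_e^{z(\tau)}(Q_ex_m).\end{aligned}$$
Summing over the arcs and using (3.2),
$$\sum_mw_m\varphi_{v_m}(x_m)+\frac{d}{d\tau}\sum_e\rho_eh_e(z_e)=\sum_mw_m\psi_m<0.\tag{3.4}$$

Now let
$$\lambda_m=W_m(1)=\overline W_m(0),\qquad \Lambda_v=\sum_{v_m=v}\lambda_m>0,\qquad \bar x_v=\Lambda_v^{-1}\sum_{v_m=v}\lambda_mx_m\in C_v.$$
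By (3.3), for an arc from $v$ to $v'$, the pair $(\rho_e,z_e)$ equals $(\Lambda_v,P_e\bar x_v)$ at $\tau=1$ and $(\Lambda_{v'},Q_e\bar x_{v'})$ at $\tau=0$. Integrate (3.4) over $[0,1]$ and use the convexity of each $\varphi_v$. The result is
$$\sum_v\Lambda_v\Big(\varphi_v(\bar x_v)+\sum_{e\text{ leaves }v}h_e(P_e\bar x_v)-\sum_{e\text{ enters }v}h_e(Q_e\bar x_v)\Big)<0.$$
This contradicts (3.1) and settles the $C^1$ case.

In general, take the approximations $h_e^\nu$ of Lemma 2-B. They satisfy (3.1) with $\varphi_v+\varepsilon_\nu$ in place of $\varphi_v$, where
$$\varepsilon_\nu=2\sum_e\max_{D_e}|h_e^\nu-h_e|\to0.$$
Apply the $C^1$ case, and pass to a subsequence along which the resulting tangents converge, for every $e$, to a tangent of $h_e$ at a point of $D_e$. The inequalities persist in the limit.

**COROLLARY 3-C**

Let $C$ be a compact convex set. Let $f$ be convex and $g$ concave, both proper and each finite somewhere on $C$. Let $h_1,\dots,h_k$, $k\ge1$, be locally Lipschitz near $C$ and satisfy (1.2) on $C$. Then there are tangents $T_i$ of $h_i$, at points of $C$, with
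$$f\ge T_1\ge\dots\ge T_k\ge g\quad\text{on }C.$$

*Proof:* Take nodes $0,\dots,k$, each with the set $C$. Put $\varphi_0=f$, $\varphi_k=-g$, and $\varphi_i=0$ otherwise. Let an arc from $i$ to $i-1$ carry $h_i$, both of its maps being the identity. Theorem 3-B applies.

*Remark:* The case $k=1$ contains the theorem of Lewis and Ralph. It also shows that, for non-empty compact convex sets $X$ and $Y$ and for $h$ Lipschitz near their convex hull, one tangent of $h$ is $\le\max_Xh$ on $X$ and $\ge\min_Yh$ on $Y$. Subtraction gives the finite-dimensional Clarke–Ledyaev inequality.

*Remark:* Consider minimizing $\sum_v\varphi_v(x_v)$ over $x_v\in C_v$, subject to $P_ex_v=Q_ex_{v'}$ for each arc $e$ from $v$ to $v'$. The $h_e$ can be regarded as non-linear prices for these constraints, as in [15]. The infima of the left sides of (3.1) then add up to a lower bound for the program. Subtracting these infima from the $\varphi_v$ and applying Theorem 3-B, we find tangents of the prices which do at least as well at every node.

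## SECTION FOUR

### The Duality Theorem for Chains

We return to programs (I) and (II).

**DEFINITION 4-A**

Let $k\ge0$ and let $\mu$ be real. Suppose that $A=B_k\cdots B_1B_0$, where the $B_i:E_i\to E_{i+1}$ are linear, $E_0=E$ and $E_{k+1}=F$. Put $h_0=f-\mu$ and $h_{k+1}=g$. Locally Lipschitz functions $h_i$ on $E_i$, $1\le i\le k$, form a *chain at level $\mu$* if
$$h_i(x)\ge h_{i+1}(B_ix)\quad\text{for all }x\in E_i,\quad i=0,\dots,k.\tag{4.1}$$
We write $A_i=B_k\cdots B_i$ for the resulting map from $E_i$ to $F$. Thus $A_0=A$, and $A_{k+1}$ is the identity.

A chain certifies that $\mu$ is a lower bound for (I). For $k=0$, condition (4.1) says exactly that.

**THEOREM 4-B** (Duality Theorem for Chains)

Let (I) be stably consistent at $a$, and let $h_1,\dots,h_k$ be a chain at level $\mu$. Then there exist numbers $\beta_0\ge\dots\ge\beta_{k+1}$, vectors $y_j^*\in F^*$, and tangents $T_{ij}$ of $h_i$ ($1\le i\le k$; $j=1,2,\dots$), such that the affine functions
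$$\ell_{ij}(x)=\beta_i+[A_ix-Aa,\,y_j^*]\qquad(0\le i\le k+1)$$
satisfy
$$f-\mu\ge\ell_{0j}\ \text{ on }E,\qquad \ell_{k+1,j}\ge g\ \text{ on }F,\qquad\text{for every }j,\tag{4.2}$$
and the following statements hold for $1\le i\le k$.

(a) For every $x\in E_i$, the sequences $T_{ij}(x)$ and $\ell_{ij}(x)$ tend to the same limit in $[-\infty,\infty]$.

(b) If the convex cones generated by $\operatorname{dom}f-a$ and $\operatorname{dom}g-Aa$ are polyhedral, the choices can be made so that also $T_{ij}-\ell_{ij}\to0$.

(c) If $h_k$ is Lipschitz on all of $E_k$, or if $0$ is interior to $A(\operatorname{dom}f)-\operatorname{dom}g$, then $y_j^*$ can be taken independent of $j$. In that case $\ell_{ij}=\ell_i$ is independent of $j$, and $T_{ij}\to\ell_i$.

*Remark:* The hypothesis of (b) holds under strong consistency, where the cones are subspaces. It holds when $f_0$ and $g_0$ in 2-C are polyhedral, because $\operatorname{dom}f$ then coincides near $a$ with the polyhedron $\operatorname{dom}f_0\cap\operatorname{aff}(\operatorname{dom}f_1)$, and likewise for $g$. It also holds for the completely separable programs of [10, §8], whose domains are products of intervals. We do not know whether it can be omitted.

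**COROLLARY 4-C**

Each $y_j^*$ in Theorem 4-B satisfies $g^*(y_j^*)-f^*(A^*y_j^*)\ge\mu$. If $\mu$ is the infimum in (I), then each $y_j^*$ solves (II) and the two extrema are equal.

*Proof of the Corollary:* By (4.2),
$$f^*(A^*y_j^*)\le[Aa,y_j^*]-\mu-\beta_0,\qquad g^*(y_j^*)\ge[Aa,y_j^*]-\beta_{k+1}.$$
Subtract, and use $\beta_0\ge\beta_{k+1}$. The last assertion follows because no value in (II) exceeds a value in (I).

For $k=0$ this is Rockafellar's theorem, the case of an infimum equal to $-\infty$ being trivial.

The proof of Theorem 4-B rests on two lemmas. The first constructs the tangents and uses no stability. The second turns their slopes into exact multipliers.

**LEMMA 4-D**

Suppose that $f(0)$ and $g(0)$ are finite, and let $h_1,\dots,h_k$ be a chain at level $\mu$. There are numbers $\beta_0\ge\dots\ge\beta_{k+1}$, vectors $p_j\in F^*$, and tangents $T_{ij}$ of $h_i$, such that
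$$T_{ij}-\big(\beta_i+[A_i\,\cdot\,,p_j]\big)\to0\qquad(1\le i\le k),\tag{4.3}$$
and, for all $x\in E$ and $y\in F$,
$$\limsup_j\big(\beta_0+[Ax,p_j]\big)\le f(x)-\mu,\qquad \liminf_j\big(\beta_{k+1}+[y,p_j]\big)\ge g(y).\tag{4.4}$$

*Proof:* Fix $j$, and let $U_i$ be the closed ball of radius $j$ about $0$ in $E_i$. For a positive integer $n$, put
$$G_n(y)=\max_{w\in U_{k+1}}\{g(w)-n|y-w|\}.$$
This function is finite and Lipschitz on $F$, and $G_n\ge g$ on $U_{k+1}$. We claim that, for some $n$,
$$h_k(x)+1/j\ge G_n(B_kx)\quad\text{for all }x\in U_k.\tag{4.5}$$
Otherwise there would be $x_n\in U_k$ and $w_n\in U_{k+1}$ with
$$h_k(x_n)+1/j<g(w_n)-n|B_kx_n-w_n|.$$
On these balls $h_k$ is lower semi-continuous and bounded below, while $g$ is upper semi-continuous and bounded above. Hence $B_kx_n-w_n\to0$. At a cluster point $x$ of the $x_n$ we would have $h_k(x)+1/j\le g(B_kx)$, contrary to (4.1).

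Fix $n$ satisfying (4.5). Form the system with nodes $0,\dots,k+1$, sets $U_i$, and functions
$$\varphi_0=h_0+1/j,\qquad\varphi_i=1/j\quad(1\le i\le k),\qquad\varphi_{k+1}=-g.$$
For $1\le i\le k+1$, take an arc from $i$ to $i-1$, with $P$ the identity and $Q=B_{i-1}$. It carries $h_i$ if $i\le k$, and $G_n$ if $i=k+1$. Then (3.1) holds. Theorem 3-B gives tangents $T_{1j},\dots,T_{k+1,j}$ of these functions which satisfy, with the notation $T_{0j}=h_0$,
$$T_{ij}+1/j\ge T_{i+1,j}\circ B_i\ \text{ on }U_i\quad(0\le i\le k),\qquad T_{k+1,j}\ge g\ \text{ on }U_{k+1}.\tag{4.6}$$

Now let $j$ vary. Evaluation of (4.6) at the origins shows that the numbers $T_{ij}(0)$ lie between $g(0)-k-1$ and $h_0(0)+k+1$. Along a subsequence, $T_{ij}(0)\to\beta_i$ for $1\le i\le k+1$, and $\beta_1\ge\dots\ge\beta_{k+1}$. Put $\beta_0=\beta_1$, and let $p_j$ be the slope of $T_{k+1,j}$.

For $1\le i\le k$, the affine function $T_{ij}+1/j-T_{i+1,j}\circ B_i$ is non-negative on a ball of radius $j$, and its value at the center is bounded in $j$. Its slope is therefore $O(1/j)$. By downward induction, the slope of $T_{ij}$ is $A_i^*p_j+O(1/j)$. This proves (4.3), and the same relation holds for $i=k+1$. Since the balls exhaust the spaces, the first and last inequalities in (4.6) now give (4.4).

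**LEMMA 4-E**

Suppose that $f$ and $g$ have the extension property at the origin. Let $\alpha,\beta$ be real, and let $p_j\in F^*$ satisfy
$$\limsup_j(\alpha+[Ax,p_j])\le f(x),\qquad\liminf_j(\beta+[y,p_j])\ge g(y)\tag{4.7}$$
for all $x$ and $y$. Let
$$S=\{y^*\mid \alpha+[A\,\cdot\,,y^*]\le f\text{ on }E,\ \ \beta+[\,\cdot\,,y^*]\ge g\text{ on }F\}.$$
After passage to a subsequence, the following statements hold.

(a) There are $y_j^*\in S$ such that, for every $y$, the sequences $[y,y_j^*]$ and $[y,p_j]$ tend to the same limit in $[-\infty,\infty]$.

(b) If $\operatorname{dom}f$ and $\operatorname{dom}g$ generate polyhedral cones, one can also arrange that $y_j^*-p_j\to0$.

(c) If $[y,p_j]$ is bounded for each $y$ in a subspace $Y$ of $F$, then there is $y^*\in S$ with $[y,p_j]\to[y,y^*]$ for all $y\in Y$.

The decomposition (4.8) below is a known device; see [6]. The induction that follows it adapts the reduction by hyperplanes in [10, 5-J].

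*Proof:* Along a subsequence we can write
$$p_j=t_{1j}v_1+\dots+t_{rj}v_r+q+o(1),\qquad t_{lj}\to\infty,\qquad t_{l+1,j}/t_{lj}\to0,\tag{4.8}$$
with $r\ge0$. Indeed, for a bounded sequence take $r=0$. Otherwise arrange that $|p_j|\to\infty$ and $p_j/|p_j|\to v_1$, and let $t_{1j}$ be the component of $p_j$ along $v_1$. The remainder is $o(t_{1j})$ and orthogonal to $v_1$, so induction on the dimension applies.

By (4.8), $[y,p_j]$ tends to $[y,q]$ if all the $[y,v_l]$ vanish. Otherwise it tends to $\pm\infty$, with the sign of the first non-zero $[y,v_l]$.

For $0\le l\le r$, let
$$M_l=\{y\mid[y,v_1]=\dots=[y,v_l]=0\},\qquad N_l=A^{-1}(M_l).$$
It follows from (4.7) that, for $1\le l\le r$,
$$[Ax,v_l]\le0\ \text{ on }N_{l-1}\cap\operatorname{dom}f,\qquad[y,v_l]\ge0\ \text{ on }M_{l-1}\cap\operatorname{dom}g.\tag{4.9}$$
Call $w\in F^*$ *$l$-admissible* if $\alpha+[A\,\cdot\,,w]\le f$ on $N_l$ and $\beta+[\,\cdot\,,w]\ge g$ on $M_l$. Then $q$ is $r$-admissible by (4.7), and the $0$-admissible vectors form $S$.

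We claim that if $w$ is $l$-admissible and $l\ge1$, then $w+sv_l$ is $(l-1)$-admissible for all large $s$. By the extension property, some affine $\ell\le f$ agrees with $\alpha+[A\,\cdot\,,w]$ on $N_l$. On $N_{l-1}$, the difference of these two functions is linear and vanishes wherever $[A\,\cdot\,,v_l]$ does. Hence, for some $s'$,
$$\ell=\alpha+[A\,\cdot\,,w+s'v_l]\quad\text{on }N_{l-1}.$$
By (4.9), $\alpha+[A\,\cdot\,,w+sv_l]\le f$ on $N_{l-1}$ for every $s\ge s'$. The same argument gives the inequality for $g$ on $M_{l-1}$ when $s$ is large. This proves the claim.

Starting from $q$, we can therefore choose successively $s_{rj}\ge j$ and $s_{lj}\ge j\,s_{l+1,j}$ for $l=r-1,\dots,1$, so that
$$y_j^*=q+s_{1j}v_1+\dots+s_{rj}v_r\in S.$$
This sequence has the form (4.8) with the same $v_l$ and $q$, which proves (a). Under the hypothesis of (c), every $v_l$ vanishes on $Y$, so $y^*=y_1^*$ has the required property.

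For (b), take instead $y_j^*=q+\sum_lt_{lj}v_l$. Then $y_j^*-p_j\to0$, and it remains to show that $y_j^*\in S$ for large $j$. Extension from $N_r$ gives numbers $s_l$ with
$$\alpha+\Big[A\,\cdot\,,\,q+\sum_ls_lv_l\Big]\le f\quad\text{on }E.$$
For each $x\in\operatorname{dom}f$, either all the $[Ax,v_l]$ vanish or the first non-zero one is negative, by (4.9). In both cases
$$\sum_l(t_{lj}-s_l)[Ax,v_l]\le0\tag{4.10}$$
for large $j$. The cone generated by $\operatorname{dom}f$ has finitely many generators, which can be taken in $\operatorname{dom}f$. Since (4.10) is linear in $x$, it holds on all of $\operatorname{dom}f$ once $j$ is large. Hence $\alpha+[A\,\cdot\,,y_j^*]\le f$. The inequality for $g$ is proved in the same way.

*Proof of Theorem 4-B:* Translate each $E_i$ so that the image of $a$ becomes the origin. Take $\beta_i$, $p_j$ and $T_{ij}$ from Lemma 4-D. By Lemma 2-D and (4.4), we may apply Lemma 4-E to $f-\mu$ and $g$, with $\alpha=\beta_0$ and $\beta=\beta_{k+1}$. Membership of $y_j^*$ in $S$ is exactly (4.2). Statements (a) and (b) follow from (4.3) and the corresponding parts of Lemma 4-E.

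For (c) we may assume $k\ge1$, since otherwise any element of $S$ will do. If $h_k$ is Lipschitz, the slopes of the $T_{kj}$ are bounded, and so are the $A_k^*p_j$ by (4.3). Apply 4-E(c) with $Y=A_k(E_k)$, which contains the range of $A_i$ for every $i\le k$. Then $A_i^*p_j\to A_i^*y^*$, and (4.3) gives $T_{ij}\to\ell_i$.

Finally, (4.4) shows that $[u,p_j]$ is bounded above for each $u\in A(\operatorname{dom}f)-\operatorname{dom}g$. If this set is a neighborhood of $0$, then 4-E(c) applies with $Y=F$, and the conclusion follows as before. This completes the proof.

No limits are needed at the optimal level when (I) has a solution. The next statement is of the same type as the squeeze theorem for three functions in [8].

**THEOREM 4-F**

Let (I) be stably consistent and have a solution $\bar x_0$, with value $\mu$. Let $h_1,\dots,h_k$ be a chain at level $\mu$, and put $\bar x_{i+1}=B_i\bar x_i$. Then (II) has a solution $y^*$ such that
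$$A_i^*y^*\in\partial h_i(\bar x_i)\quad\text{for }i=1,\dots,k.$$

*Proof:* The case $k=0$ is in 4-C, so let $k\ge1$. All the numbers $h_i(\bar x_i)$, $0\le i\le k+1$, are equal, since they are non-increasing in $i$ and the first equals the last.

Apply Theorem 3-B with nodes $0,\dots,k$ and the balls of radius $1/j$ about the $\bar x_i$. Take $\varphi_0=f-\mu$, $\varphi_k=-g\circ B_k$, and $\varphi_i=0$ otherwise, and let the arcs carry $h_1,\dots,h_k$ as in 4-D. We obtain tangents satisfying, on the respective balls,
$$f-\mu\ge T_1\circ B_0,\qquad T_i\ge T_{i+1}\circ B_i\quad(1\le i<k),\qquad T_k\ge g\circ B_k.\tag{4.11}$$
At the centers these must all be equalities. Each one then says that a convex function has a local minimum equal to $0$, so (4.11) holds globally. The middle inequalities, being between affine functions, are identities. Letting $j\to\infty$ along a subsequence, we may suppose that $T_i$ is a tangent at $\bar x_i$ itself.

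The function $T_k$ is bounded below on $\bar x_k+\ker B_k$. Hence $T_k=\ell\circ B_k$, where $\ell$ is affine on the subspace $B_k(E_k)$ and $\ell\ge g$ there. This subspace contains the range of $A$, so Lemma 2-D extends $\ell$ to an affine function $\ge g$ on $F$. Now $T_i=\ell\circ A_i$, and (1.1) holds. The slope $y^*$ of $\ell$ solves (II) by the computation in 4-C, and $A_i^*y^*$ is the slope of $T_i$.

## SECTION FIVE

### Non-Convex Chains and Examples

The convex and concave ends of a chain can be discarded altogether.

**THEOREM 5-A**

(a) Let $h_1,\dots,h_k$ be locally Lipschitz near the closed ball $C$ with center $a$ and radius $R>0$, and suppose that $h_1\ge\dots\ge h_k$ on $C$. Then there are tangents $T_i$ of $h_i$, at points of $C$, which satisfy $T_1\ge\dots\ge T_k$ on $C$ and whose slopes $p_i$ satisfy
$$\sum_{i=1}^{k-1}|p_i-p_{i+1}|\le\frac{h_1(a)-h_k(a)}{R}.\tag{5.1}$$
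The constant in (5.1) is best possible for every $k\ge2$ and in every positive dimension.

(b) Let $h_1\ge\dots\ge h_k$ be locally Lipschitz on $E$, at least one of them being globally Lipschitz. Then there are $p\in E^*$ and $\beta_1\ge\dots\ge\beta_k$ such that $\beta_i+[\,\cdot\,,p]$ is a limit of tangents of $h_i$ for each $i$. In particular, the closures of the ranges of the $\partial h_i$ have a common point.

*Proof:* (a) In Corollary 3-C, let $f$ equal $h_1(a)$ at $a$ and $\infty$ elsewhere, and let $g$ equal $h_k(a)$ at $a$ and $-\infty$ elsewhere. We obtain ordered tangents with
$$h_1(a)\ge T_1(a)\ge\dots\ge T_k(a)\ge h_k(a).\tag{5.2}$$
Since $T_i-T_{i+1}\ge0$ on $C$, we have $R|p_i-p_{i+1}|\le T_i(a)-T_{i+1}(a)$. Summation gives (5.1). Equality holds for $h_i(x)=(k-i)(R+[x-a,u])$ with $|u|=1$.

(b) Take $a=0$ and let $R\to\infty$. The slopes belonging to the Lipschitz function are bounded, and the values $T_i(0)$ are bounded by (5.2). Along a subsequence these converge, and by (5.1) all the slopes have the same limit.

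**EXAMPLE 5-B** (Limits are needed)

On the real line let $A$ be the identity, $f(\xi)=2e^\xi$, $h_1(\xi)=e^\xi$, $g=0$ and $\mu=0$. Theorem 4-B(c) applies. The only affine function between $f$ and $g$ is $0$, which is a limit of tangents of $h_1$ but is not itself a tangent.

**EXAMPLE 5-C** (A fixed multiplier need not exist)

In the plane let $A$ be the identity and $\mu=0$. On the axis $\xi_2=0$ put $f=2e^{\xi_1}$ and $g=0$, and off the axis put $f=\infty$ and $g=-\infty$. Program (I) is strongly consistent, and the affine functions between $f$ and $g$ are the functions $c\,\xi_2$ with $c$ real.

The function $h_1=e^{\xi_1}+\xi_1\xi_2$ lies between $f$ and $g$. Its tangent at $(\zeta_1,\zeta_2)$ is
$$e^{\zeta_1}+(e^{\zeta_1}+\zeta_2)(\xi_1-\zeta_1)+\zeta_1\xi_2.$$
Taking $\zeta_1=c$ and $\zeta_2=-e^c$ gives $e^c+c\,\xi_2$. Thus every separator is parallel to a tangent.

On the other hand, if the slopes of a sequence of tangents tend to $(0,c)$, then their values at the origin tend to $e^c\ne0$. So no separator is a limit of tangents. The conclusion of 4-B(c) therefore fails, while that of 4-B(b) is realized by letting $c\to-\infty$. The example also shows that tangency is a strictly stronger requirement than parallelism.

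**EXAMPLE 5-D** (Chains cannot branch)

On $[-1,1]$ the function $h(\xi)=-|\xi|$ satisfies both $\xi-h(\xi)\ge0$ and $-\xi-h(\xi)\ge0$. Its tangents are the functions $s\xi$ with $|s|\le1$, and none satisfies both inequalities. Hence Theorem 3-B does not extend to systems in which one function occurs twice with the same sign.
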